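# Optimal Width–Depth Trade-offs for Quantum Circuit Encodings of Polynomial Chaos Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well parameterized quantum circuits (PQCs) of prescribed width and depth approximate holomorphic maps of countably many parameters. For $(b,\epsilon)$-holomorphic $f:[-1,1]^{\mathbb N}\to\mathbb R$ with $b\in\ell^p$, $0<p<1$, Aftab, Schwab, Yang and Zech obtained errors $O(n^{-1/p+1/2})$ in $L^2$ and $O(n^{-1/p+1})$ in $L^\infty$ with width and depth $O(n)$. We prove that for every width $w\ge1$ and every depth $D\ge1$ the worst-case errors have the exact orders $N^{-1/p+1/2}$ and $N^{-1/p+1}$, where $N=\sum_{t=0}^{D-1}\min\{w,2^t\}$. In particular, the earlier errors are attained by one qubit with $n$ gates, and by $n$ qubits in depth $\lceil\log_2 n\rceil$. If a gate may read a weighted sum of the inputs, one qubit attains the faster uniform rate $n^{-1/p+1/2}$, and this exponent is optimal. The targets satisfy $\sup|f|\le1-\eta$ for an arbitrary fixed $\eta>0$, and the output is not rescaled. For small $p$ such a margin is necessary.

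## 1 Introduction

A parameterized quantum circuit represents a function by loading its arguments into rotation gates and returning the expectation of an observable. Its basic resources are the width, which is the number of qubits, and the depth, which is the number of layers of gates. Hardware limits the two separately, so an approximation theory for PQCs should describe the error that is attainable for each pair of values.

Holomorphic maps of countably many parameters are a standard test for such a theory. They arise as response surfaces of PDEs with uncertain data, and their generalized polynomial chaos (gPC) expansions converge at dimension-independent rates. Aftab, Schwab, Yang and Zech [1] transferred these rates to PQCs by writing an $n$-term expansion as a linear combination of unitaries (LCU). Their work contains no lower bounds. Here we find the optimal error for all widths and depths, up to constant factors.

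### 1.1 Contributions

Our main result, Theorem 3.7, states that the worst-case error is governed by
$$N(w,D)=\sum_{t=0}^{D-1}\min\{w,2^t\},$$
which bounds the number of gates that can influence the measured qubit. The error has order $N^{-1/p+1/2}$ in $L^2$ and $N^{-1/p+1}$ in $L^\infty$. Note that $N\asymp wD$ if $D\ge2\log_2w$, and $N=2^D-1$ if $w\ge2^{D-1}$. There are no logarithmic losses, and the constants are uniform over balls of $\ell^p$.

The uniform exponent $1/p-1$ is forced because each gate reads one coordinate. Theorem 3.10 shows that with the weighted encodings of data re-uploading models [9], the optimal uniform exponent per gate rises to $1/p-1/2$. The table compares the orders of the bounds.

| Result | Width | Depth | $L^2$ error | $L^\infty$ error |
|---|---|---|---|---|
| [1, Thm. 3.6] | $O(n)$ | $O(n)$ | $n^{-1/p+1/2}$ | $n^{-1/p+1}$ |
| [1, Thm. 3.3] | $O(\log n)$ | $O(n\log^2n)$ | $n^{-1/p+1}$ | $n^{-1/p+1}$ |
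| Theorem 3.7 | $1$ | $n$ | $n^{-1/p+1/2}$ | $n^{-1/p+1}$ |
| Theorem 3.7 | $\lceil n/\log n\rceil$ | $O(\log n)$ | $n^{-1/p+1/2}$ | $n^{-1/p+1}$ |
| Theorem 3.7 | $n$ | $\lceil\log_2n\rceil$ | $n^{-1/p+1/2}$ | $n^{-1/p+1}$ |
| Theorem 3.10 (weighted) | $1$ | $n$ | $n^{-1/p+1/2}$ | $n^{-1/p+1/2}$ |

The normalization is also improved. Theorem 3.6 of [1] is stated for $\sup|f|\le1$, but its proof scales the gPC coefficients to have $\ell^1$-norm at most one. We need only $\sup|f|\le1-\eta$. Section 3.6 shows that for small $p$ neither theorem can hold without any scaling or margin.

### 1.2 Example: Response Surface of a Diffusion Problem

Let $u(y)\in H_0^1$ solve $-\nabla\cdot(a\nabla u)=r$ on a bounded Lipschitz domain, where $r\in H^{-1}$ and $a=a_0+\sum_jy_j\psi_j\ge a_->0$ for all $y\in[-1,1]^{\mathbb N}$. Suppose that $b_j=2\|\psi_j\|_{L^\infty}/a_-$ defines a sequence in $\ell^p$. By the complex Lax–Milgram lemma, every bounded linear functional of $u(y)$ satisfies Definition 2.1 below.

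After normalization, uniform accuracy $\varepsilon$ is therefore reached by one qubit with $O(\varepsilon^{-p/(1-p)})$ gates, or by a wide circuit of depth $\frac p{1-p}\log_2(1/\varepsilon)+O(1)$. With weighted encodings, $O(\varepsilon^{-2p/(2-p)})$ gates suffice.

### 1.3 Related Works

#### 1.3.1 Neural Network and Approximation Literature

The $\ell^p$-summability of gPC coefficients was established in [2, 3], and our coefficient bounds follow those papers. Network emulations of truncated expansions appear in [4, 5]. Linear test functions were used in [6] to bound widths of holomorphic classes from below. The extra half order in Theorem 3.10 comes from a greedy argument of the kind used by Barron [7] and by Frieze and Kannan [8], which we apply to the discarded part of the expansion.

#### 1.3.2 Quantum Computing Literature

One qubit is universal for continuous functions of finitely many variables, with weighted encodings [9, 10] and with fixed encodings [11]. Quantitative LCU constructions are given in [1, 12, 13]. In particular, [13] realizes $n$-term series in finitely many variables with width $O(\log n)$, depth $O(n\log n)$ and a rescaled output. Recent multivariate quantum signal processing (QSP) [14, 15] focuses on the number of queries to the inputs. We are not aware of an earlier matching width–depth bound for countably-parametric maps.

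Our circuits use several known devices:

- QSP for Hamiltonian simulation [16–18];
- parallel execution of commuting gates [19];
- two-qubit gates that average expectation values [20];
- unbalanced merging trees [21];
- unbiased estimation of polynomials from coin flips, as in Bernoulli factories [22].

The obstruction in Section 3.6 is a circuit version of a degree bound for sums of squares due to Zhao and Gan [25, Thm. 10.10].

### 1.4 Organization

Section 2 introduces the function classes, their expansions and the circuit model. Section 3 constructs the circuits and proves the lower bounds. Section 4 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation and Terminology

Let $\mathcal U=[-1,1]^{\mathbb N}$ carry the product topology and the product Chebyshev probability measure $\varrho$. We write $\|\cdot\|_2$ for the norm of $L^2_\varrho(\mathcal U)$ and $\|\cdot\|_\infty$ for the supremum norm. For $y\in\mathcal U$ put $\theta_j=\arccos y_j$. All multi-indices are finitely supported. For an integer multi-index $k$, set $|k|=\sum_j|k_j|$ and $\omega_k=1+|k|$.

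Throughout, $0<p<1$, $B,M>0$ and $0<\eta<1$ are fixed, $q\in\{2,\infty\}$, and
$$s_2=\frac1p-\frac12,\qquad s_\infty=\frac1p-1 .$$
Unless stated otherwise, the positive constants $c,C$ depend only on $p,B,M,\eta$ and may change from line to line.

### 2.2 Generalized polynomial chaos approximation

#### 2.2.1 Holomorphy

**Definition 2.1.** The class $\mathcal H(p,B,M)$ consists of all continuous $f:\mathcal U\to\mathbb R$ for which there is a positive sequence $b$ with $\|b\|_{\ell^p}\le B$ and the following property. For every $d$, the section $f_d=f(y_1,\dots,y_d,0,0,\dots)$ extends holomorphically, with modulus at most $M$, to
$$O_d(b)=\Big\{z\in\mathbb C^d:\ \sum_{j\le d}b_j\operatorname{dist}(z_j,[-1,1])<1\Big\}.$$
We put $\mathcal H_\eta=\{f\in\mathcal H(p,B,M):\|f\|_\infty\le1-\eta\}$.

This covers the bounded $(b,\epsilon)$-holomorphic maps of [1], with $\epsilon$ absorbed into $b$. Indeed, both $|z|$ and the major semi-axis $(|z-1|+|z+1|)/2$ of the Bernstein ellipse through $z$ are at most $1+\operatorname{dist}(z,[-1,1])$. Hence $O_d(b/\epsilon)$ lies in the union of the admissible polydiscs and in the union of the admissible polyellipses. Holomorphic functions of $\sum_jy_j\psi_j$ are covered as well, since they are bounded on a uniform neighborhood of the compact set of such sums.

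**Lemma 2.2.** If $f\in\mathcal H_\eta$, then $\arcsin f\in\mathcal H(p,C,\pi/2)$.

*Proof.* Let $\tau=\min\{1/2,\eta/(4M)\}$ and $z\in O_d(b/\tau)$, and let $y$ be the point of $[-1,1]^d$ nearest to $z$. The function $\zeta\mapsto f_d(y+\zeta(z-y))$ is holomorphic and bounded by $M$ for $|\zeta|<1/\tau$. The Schwarz lemma gives $|f_d(z)-f_d(y)|\le2M\tau\le\eta/2$, so $|f_d(z)|<1$. On the unit disc, $\arcsin$ is holomorphic and bounded by $\pi/2$. ∎

#### 2.2.2 Chebyshev–Taylor expansions

We need summability with exponential weights and with constants that are uniform in $b$, so we include a proof.

**Lemma 2.3.** Let $f\in\mathcal H(p,B,M)$ and $\kappa=1+1/(4B)$. There is a set $E\subset\mathbb N$ with $|E|\le C$ such that, with $\beta=(2eb_j)_{j\notin E}$,
$$f(y)=\sum_{\ell\in\mathbb Z^E}\sum_{\nu}t_{\ell,\nu}\cos(\ell\cdot\theta)\,y^\nu,\qquad|t_{\ell,\nu}|\le\mu_{\ell,\nu}:=M\kappa^{-|\ell|}\frac{|\nu|!}{\nu!}\beta^\nu. \tag{2.1}$$
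Here $\nu$ runs over the nonnegative multi-indices supported outside $E$, and the coefficients are real and even in $\ell$. Moreover,
$$\sigma_{\ell,m}:=\sum_{|\nu|=m}\mu_{\ell,\nu}^p\le C\kappa^{-p|\ell|}16^{-m}, \tag{2.2}$$
and consequently
$$\sum_{\ell,\nu}2^{|\nu|}(1+|\ell|+|\nu|)^2\mu_{\ell,\nu}^p\le C. \tag{2.3}$$

*Proof.* Put $L=(16e^2)^{1/p}$, fix $\tau>0$ with $2e\tau^{1-p}B^p\le(2^{1/p}L)^{-1}$, and let $E=\{j:b_j>\tau\}$. Then $|E|\le(B/\tau)^p$ and $2^{1/p}L\|\beta\|_{\ell^1}\le1$.

*Coefficient bounds.* Take $d$ with $E\subseteq\{1,\dots,d\}$, and substitute $z_j=(\zeta_j+\zeta_j^{-1})/2$ in $f_d$ for $j\in E$. On the annulus $\kappa^{-1}\le|\zeta_j|\le\kappa$ we have $\operatorname{dist}(z_j,[-1,1])\le\kappa-1$. Since $\|b\|_{\ell^1}\le B$, these coordinates contribute at most $1/4$ to the sum defining $O_d(b)$. The resulting function is thus holomorphic and bounded by $M$ near the product of these annuli with any discs $|z_j|\le r_j$, $j\notin E$, for which $\sum b_jr_j\le1/2$.

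Let $t_{\ell,\nu}$ be its coefficient of $\zeta^\ell z^\nu$. It is real, even in $\ell$ and independent of $d$. The radii $r_j=1$ are allowed, which gives the expansion for finitely supported $y$. Cauchy's estimate with $r_j=\nu_j/(2b_j|\nu|)$, or $r_j=0$ if $\nu=0$, gives
$$|t_{\ell,\nu}|\le M\kappa^{-|\ell|}\frac{|\nu|^{|\nu|}}{\nu^\nu}(2b)^\nu\le\mu_{\ell,\nu},$$
because $m^m\le e^mm!$ and $\nu!\le\nu^\nu$.

*Summability.* For $x\ge0$ let $\varphi(x)=\sum_{r\ge0}(x^r/r!)^p$. We claim that
$$\varphi(x)\le\exp(2x^p+2^{1/p}x).$$
If $x^p\le1/2$, then $\varphi(x)\le(1-x^p)^{-1}\le e^{2x^p}$. Otherwise we use $(x^r/r!)^p\le2^{-r}\exp(2^{1/p}x)$ and $2\le e^{2x^p}$.

Expanding the product below and using $m!\le m^m$, we obtain for $m\ge1$
$$\sum_{|\nu|=m}\Big(\frac{m!}{\nu!}\beta^\nu\Big)^p\le L^{-pm}\prod_{j\notin E}\varphi(Lm\beta_j)\le L^{-pm}e^{Cm^p+m}=16^{-m}e^{Cm^p-m}.$$
Since $p<1$, this proves (2.2), and (2.3) follows. In particular the series (2.1) converges uniformly, so it represents $f$ on all of $\mathcal U$ by continuity. ∎

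#### 2.2.3 $n$-term Chebyshev-gPC approximation

Let $a_k$ be the Fourier coefficients of $\theta\mapsto f((\cos\theta_j)_j)$ on the infinite torus. They are real and invariant under sign changes of the entries of $k$. For $t\ge1$ put
$$\Lambda_t=\{k:|a_k|^p>1/t\},\qquad f_{\Lambda_t}(y)=\sum_{k\in\Lambda_t}a_k\cos(k\cdot\theta).$$
By the sign invariance, $f_{\Lambda_t}$ is a combination of the products $\prod_j\cos(k_j\theta_j)$. It is therefore a truncated Chebyshev expansion, and a polynomial in $y$.

**Lemma 2.4.** For $f\in\mathcal H(p,B,M)$ and $t\ge1$,
$$\sum_{k\in\Lambda_t}\omega_k^2\le Ct,\qquad\sum_{k\notin\Lambda_t}|a_k|\le Ct^{-s_\infty},\qquad\|f-f_{\Lambda_t}\|_q\le Ct^{-s_q}.$$

*Proof.* The function $e^{i\ell\cdot\theta}y^\nu$ is the mean of $2^{|\nu|}$ exponentials $e^{ik\cdot\theta}$ with $|k|\le|\ell|+|\nu|$. Subadditivity of $x\mapsto x^p$ and (2.3) give $\sum_k\omega_k^2|a_k|^p\le C$. This implies the first bound. Outside $\Lambda_t$ we have $|a_k|\le t^{-s_\infty}|a_k|^p$ and $a_k^2\le t^{-2s_2}|a_k|^p$. The other bounds follow by summation and Parseval's identity. ∎

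### 2.3 Quantum circuit design

#### 2.3.1 The circuit model

Let $X,Z$ denote the Pauli matrices.

**Definition 2.5.** A circuit acts on qubits initialized in $|0\rangle$. Each layer consists of gates on disjoint sets of qubits. A gate is either a one- or two-qubit unitary independent of $y$, called a *fixed gate*, or a *data gate* $R(y_j)=e^{i\theta_jX/2}$. The output of a circuit $U$ is
$$h(y)=\langle0|U(y)^\dagger Z^{(0)}U(y)|0\rangle,$$
where $Z^{(0)}$ acts on a designated qubit. The set of outputs of circuits of width at most $w$ and depth at most $D$ is $\mathcal Q(w,D)$. The *length* of a one-qubit circuit is its number of gates.

**Remark 2.6.** The circuits in [1] use controlled versions of $W(y_j)=R(y_j)^2$. Uncontrolled gates $W$ would not suffice, because $W(-1)=-W(1)$. A controlled $W$ whose target is in the state $|+\rangle$ acts on its control as $\operatorname{diag}(1,e^{i\theta_j})$, which is conjugate to $R(y_j)$ up to a global phase. Our circuits can therefore be run with the gates of [1] at twice the width.

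Since $ZR(y_j)Z=R(y_j)^{-1}$, the unitary $e^{i(k\cdot\theta+\phi_0)X/2}$ is a circuit of length at most $3\omega_k$, for any constant $\phi_0$.

#### 2.3.2 Quantum Signal Processing

**Proposition 2.7** ([17]; [18, Lem. 3]). Every $SU(2)$-valued trigonometric polynomial in $t$ of degree at most $K$ equals $A_0e^{itX/2}A_1\cdots e^{itX/2}A_{2K}$ for some constant unitaries $A_0,\dots,A_{2K}$.

The next lemma is a form of the simulation method of [16]. Part (ii) is what removes logarithmic factors from our bounds.

**Lemma 2.8.** Let $n\ge2$, $a\in\mathbb R$ and $L\ge1$. Let $\phi:\mathcal U\to\mathbb R$ be such that $e^{i\phi X/2}$ is a one-qubit circuit of length at most $L$. There is a one-qubit circuit $V$, called a *block* for $a\cos\phi$, with
$$\sup_y\big\|V(y)-e^{ia\cos(\phi(y))Z/2}\big\|\le n^{-1-1/p}.$$
Its length is at most

(i) $CL(|a|+\log n)$ in all cases;

(ii) $C_{A,\gamma}L$ if $|a|\le An^{-\gamma}$ with $A,\gamma>0$.

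*Proof.* Let $K\ge1$, $r=|a|^K/K!$ and $x=(a/2)\cos t$. The trigonometric polynomial $P_1=(1+r)^{-1}\sum_{j<K}(ix)^j/j!$ satisfies $|P_1|\le1$ and $|P_1-e^{ix}|\le2r$. By the Fejér–Riesz theorem there is a trigonometric polynomial $P_2$ of degree at most $K$ with $|P_1|^2+|P_2|^2=1$. Then
$$\left\|\begin{pmatrix}P_1&-\overline{P_2}\\P_2&\overline{P_1}\end{pmatrix}-e^{ixZ}\right\|^2=2-2\operatorname{Re}(P_1e^{-ix})\le4r .$$
Proposition 2.7 with $t=\phi(y)$ turns this matrix into a circuit of length at most $5KL$.

It remains to ensure $4r\le n^{-2-2/p}$. For (i), use $r\le e^{-K}$ when $K\ge e^2|a|$. For (ii), choose $K\ge(2+2/p)/\gamma$ with $4A^K\le K!$. ∎

## 3 Quantum Circuits for gPC Approximation

We use two ways to add terms. Narrow circuits add rotation angles and are applied to $\arcsin f$. Wide circuits average expectation values along a tree and are applied to $f$ itself.

### 3.1 PQC emulation of sums and polynomials

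The first lemma uses the parallelization idea of [19].

**Lemma 3.1.** Let $S_1,\dots,S_v:\mathcal U\to\mathbb R$, and let $V_1,\dots,V_v$ be one-qubit circuits of length at most $L$ with $\sup_y\|V_i-e^{iS_iZ/2}\|\le\varepsilon_i$. For every $\phi_0\in\mathbb R$ there is $h\in\mathcal Q(v,L+2\lceil\log_2v\rceil+2)$ with
$$\Big\|h-\cos\Big(\phi_0+\sum_iS_i\Big)\Big\|_\infty\le2\sum_i\varepsilon_i .$$
In particular, $\cos(k\cdot\theta)\in\mathcal Q(\omega_k,2\lceil\log_2\omega_k\rceil+5)$.

*Proof.* A Hadamard gate and a tree of CNOT gates prepare $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$. Apply $V_i$ to qubit $i$ and undo the tree. With exact rotations, the first qubit is now in the state $(e^{iS/2}|0\rangle+e^{-iS/2}|1\rangle)/\sqrt2$, where $S=\sum_iS_i$. Apply $e^{i\phi_0Z/2}$ followed by a Hadamard gate, as one fixed gate. The output is $\cos(S+\phi_0)$. Using the $V_i$ changes the state by at most $\sum_i\varepsilon_i$, and the output by at most twice that.

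For the last claim, apply the $|k|$ rotations $e^{\pm i\theta_jZ/2}$ on separate qubits. Each has length three. ∎

The second lemma combines averaging gates as in [20] with an unbalanced tree as in [21].

**Lemma 3.2.** Let $h_i\in\mathcal Q(w_i,D_i)$ be finitely many outputs, with integers $w_i,D_i\ge1$, and let $\sum_i|\lambda_i|\le1$. Then
$$\sum_i\lambda_ih_i\in\mathcal Q\Big(2+2\sum_iw_i,\ 3+\log_2\sum_i2^{D_i}\Big).$$

*Proof.* Add a circuit consisting of one Hadamard gate, whose output is zero, with weight $1-\sum_i|\lambda_i|$. This at most doubles $\sum_i2^{D_i}$. Run all circuits on disjoint qubits. After circuit $i$, apply a CNOT from its output qubit to a fresh qubit, combined with a bit flip if $\lambda_i<0$. After layer $D_i+1$, the output qubit has the diagonal reduced state $(I\pm h_iZ)/2$, with the sign of $\lambda_i$.

Suppose two independent qubits have states $(I+uZ)/2$ and $(I+u'Z)/2$. Rotate $\operatorname{span}\{|01\rangle,|10\rangle\}$ by an angle $\alpha$, fixing $|00\rangle$ and $|11\rangle$. The only off-diagonal entries created connect $|01\rangle$ and $|10\rangle$, and they vanish under the partial trace. The first qubit thus has the state
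$$\tfrac12\big(I+(u\cos^2\alpha+u'\sin^2\alpha)Z\big).$$
Such gates produce any prescribed convex combination along any binary tree. The two inputs of each gate are independent because the subtrees use disjoint qubits.

Let $D_*=\lceil\log_2\sum_i2^{D_i}\rceil$, including the added circuit. By Kraft's inequality there is a binary tree in which leaf $i$ has depth at most $D_*-D_i$. Execute each node of depth $j$ in layer $D_*+1-j$. The total depth is $D_*+1$. ∎

The third lemma will remove the $\ell^1$ normalization from wide circuits.

**Lemma 3.3.** Let $P=\sum_\nu c_\nu y^\nu$ be a real polynomial in $d$ variables of total degree at most $r$, with $\sum_\nu|c_\nu|\le A$ and $\|P\|_\infty\le1-\delta$, where $\delta>0$. Then $P\in\mathcal Q(C',C')$ with $C'$ depending only on $d,r,A,\delta$.

*Proof.* Fix an integer $m>\max\{r,Ar^2/\delta\}$. For each $j$, apply $R(y_j)$ to $m$ fresh qubits. The computational basis distribution is that of independent signs $x_{j,l}$ with means $y_j$.

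Put $\bar x_j=m^{-1}\sum_lx_{j,l}$. Then $\bar x^\nu$ is the average of $m^{|\nu|}$ products of $|\nu|$ signs. Let $u_\nu(x)$ be the average of those products in which no $x_{j,l}$ is repeated. Its expectation is $y^\nu$. The omitted products form a fraction of at most $r^2/(2m)$, so $|u_\nu-\bar x^\nu|\le r^2/m$. Hence $\Phi=\sum_\nu c_\nu u_\nu$ has expectation $P(y)$, and $|\Phi|\le|P(\bar x)|+Ar^2/m\le1$.

Apply $e^{i\arccos(\Phi(x))X/2}$ to an output qubit, controlled by $x$. The output is $P(y)$. This step is a fixed unitary on $dm+1$ qubits, and hence a product of a number of two-qubit gates that is bounded in terms of $dm$ [23]. ∎

**Lemma 3.4.** For integers $m,J\ge1$ there are real numbers $\gamma_r,\phi_r$ with $\sum_r|\gamma_r|\le2^m$ and
$$\Big|x^m-\sum_{r=0}^{Jm}\gamma_r\cos(rx+\phi_r)\Big|\le2^m|x|^{Jm}\qquad(|x|\le1).$$

*Proof.* The series $(\arcsin u)^m=\sum_jc_ju^j$ has nonnegative coefficients with sum $(\pi/2)^m\le2^m$. Put $u=\sin x$ and discard the terms with $j>Jm$. Each $\sin^jx$ is a convex combination of functions $\cos(rx+\phi)$ with $0\le r\le j$. Merging terms of equal frequency does not increase the sum of the amplitudes. ∎

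### 3.2 PQC expression of holomorphic maps: narrow circuits

**Proposition 3.5.** Let $f\in\mathcal H_\eta$, and let $n\ge2$ and $1\le v\le\sqrt n$ be integers. There is $h\in\mathcal Q(v,Cn/v)$ with $\|f-h\|_q\le Cn^{-s_q}$ for both $q$.

*Proof.* By Lemma 2.2, Lemma 2.4 applies to $g=\arcsin f$. Let $a_k$ and $\Lambda_t$ refer to $g$. For every $k\in\Lambda_n$ take a block for $a_k\cos(k\cdot\theta)$.

If $k\in\Lambda_{\sqrt n}$, then $\omega_k\le Cn^{1/4}$, and the block has length at most $C\omega_k\log n$ by Lemma 2.8(i). These blocks have total length at most $C\sqrt n\log n$.

Otherwise $|a_k|\le n^{-1/(2p)}$, and the block has length at most $C\omega_k\le C\sqrt n$ by Lemma 2.8(ii). These blocks have total length at most $Cn$.

Assign the blocks one at a time to the currently shortest of $v$ wires. Every wire then has length at most $Cn/v+C\sqrt n\le Cn/v$. The ideal rotations commute, and the errors of the blocks add. Since $\log_2v\le n/v$, Lemma 3.1 with $\phi_0=-\pi/2$ gives $h\in\mathcal Q(v,Cn/v)$ with
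$$\|h-\sin g_{\Lambda_n}\|_\infty\le2|\Lambda_n|\,n^{-1-1/p}\le Cn^{-1/p}.$$
Finally, $|f-\sin g_{\Lambda_n}|\le|g-g_{\Lambda_n}|$, and Lemma 2.4 completes the proof. ∎

### 3.3 PQC expression of holomorphic maps: wide circuits

To match the lower bound at all depths, the coefficient of $\log_2v$ in the next result has to be exactly one.

**Proposition 3.6.** There is a constant $n_0\ge2$ with the following property. Let $f\in\mathcal H_\eta$, and let $n\ge n_0$ and $\sqrt n\le v\le n$ be integers. Then some $h\in\mathcal Q(Cv,\log_2v+Cn/v)$ satisfies $\|f-h\|_q\le Cn^{-s_q}$ for both $q$.

*Proof.* Now $a_k$ and $\Lambda_t$ refer to $f$. By Lemma 2.4, fix a constant $t_0$ with $\sum_{k\notin\Lambda_{t_0}}|a_k|\le\eta/4$, and let $n_0\ge t_0^2$. We split $f_{\Lambda_n}$ into three parts and combine them by Lemma 3.2.

(i) *The leading polynomial.* The number of variables, the degree and the monomial coefficients of $P=f_{\Lambda_{t_0}}$ are bounded by constants, and $\|P\|_\infty\le1-3\eta/4$. Lemma 3.3 gives $P/(1-\eta/2)\in\mathcal Q(C,C)$. This circuit receives weight $1-\eta/2$.

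(ii) *Terms with a large coefficient or a high degree.* Let
$$\Gamma=\{k\in\Lambda_n\setminus\Lambda_{t_0}:\ k\in\Lambda_{\sqrt n}\ \text{ or }\ \omega_k>n/v\}.$$
For $k\in\Gamma$, use the exact circuit for $\cos(k\cdot\theta)$ from Lemma 3.1, with weight $a_k$. The total absolute weight is at most $\eta/4$. By Lemma 2.4, the widths $\omega_k$ and the depths $D_k$ satisfy
$$\sum_{k\in\Gamma}\omega_k\le C\sqrt n+\frac vn\sum_{k\in\Lambda_n}\omega_k^2\le Cv,\qquad\sum_{k\in\Gamma}2^{D_k}\le2^7\sum_{k\in\Lambda_n}\omega_k^2\le Cn .$$

(iii) *The remaining terms.* These have $\omega_k\le n/v$. Collect them into groups $\Gamma_i$, closing a group once the sum of its $\omega_k$ reaches $n/v$. There are at most $Cv$ groups, and $\sum_{k\in\Gamma_i}\omega_k\le2n/v$. Put
$$S_i=\sum_{k\in\Gamma_i}a_k\cos(k\cdot\theta),\qquad\alpha_i=\sum_{k\in\Gamma_i}|a_k|,\qquad\tau=n^{-s_\infty/4},\qquad x_i=\frac{\tau S_i}{\alpha_i}.$$
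Then $|x_i|\le\tau$. The groups avoid $\Lambda_{\sqrt n}$, so $\sum_i\alpha_i\le C\tau^2$. Lemma 3.4 with $m=1$ and $J=\lceil4/(ps_\infty)\rceil$ gives
$$\Big\|\sum_iS_i-\sum_i\sum_{r=0}^J\frac{\alpha_i\gamma_r}{\tau}\cos(rx_i+\phi_r)\Big\|_\infty\le C\tau^{J}\le Cn^{-1/p}.$$
The coefficients of $rx_i$ are at most $J\tau$ in modulus, so their blocks have length at most $C\omega_k$ by Lemma 2.8(ii). Lemma 3.1 with one wire therefore computes $\cos(rx_i+\phi_r)$ to within $Cn^{-1/p}$, on one qubit and in depth $Cn/v$. Give this circuit the weight $\alpha_i\gamma_r/\tau$. There are at most $Cv$ such circuits. Their total absolute weight is at most $C\tau$, which is at most $\eta/4$ if $n_0$ is large.

The absolute weights in (i)–(iii) sum to at most one, and the widths sum to at most $Cv$. Since $n/v\ge1$, the sum of $2^{\text{depth}}$ over all circuits is at most
$$C+Cn+Cv2^{Cn/v}\le v2^{C'n/v}$$
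for a constant $C'$. Lemma 3.2 gives a circuit of the required width and depth with $\|h-f_{\Lambda_n}\|_\infty\le Cn^{-1/p}$. Lemma 2.4 completes the proof. ∎

### 3.4 PQC expression of holomorphic maps: arbitrary width and depth

**Theorem 3.7.** Let $0<p<1$, $B,M>0$ and $0<\eta<1$. There are $c,C>0$ such that for all integers $w,D\ge1$ and $q\in\{2,\infty\}$,
$$c\,N(w,D)^{-s_q}\ \le\ \sup_{f\in\mathcal H_\eta}\ \inf_{h\in\mathcal Q(w,D)}\|f-h\|_q\ \le\ C\,N(w,D)^{-s_q}.$$
For each $f$, one circuit attains both upper bounds. The lower bounds remain valid if every one- or two-qubit gate may be an arbitrary measurable function of one coordinate $y_j$.

*Proof.* Write $N=N(w,D)$.

*Upper bound.* Replacing $w$ by $\min\{w,2^{D-1}\}$ does not change $N$, so we may assume $\Delta:=D-\log_2w\ge1$. The terms of $N$ with $2^t<w$ sum to less than $2w$, and there are at most $\Delta$ other terms. Thus $N\le3w\Delta$.

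By Propositions 3.5 and 3.6 there is an integer constant $C_0\ge1$ with the following property. For $n\ge n_0$ and $1\le v\le n$, the errors $Cn^{-s_q}$ are attained in $\mathcal Q(C_0v,\log_2v+C_0n/v)$, and also in $\mathcal Q(1,C_0n)$. Put $A=2^{C_0}$.

If $w<A$, use one qubit and $n=\lfloor D/C_0\rfloor$. Then $N\le AC_0(n+1)$.

If $w\ge A$, take $v=\lfloor w/A\rfloor$ and $n=v\lfloor1+\Delta/C_0\rfloor$. Then $v\le n$, $C_0v\le w$, and
$$\log_2v+C_0n/v\le(\log_2w-C_0)+(C_0+\Delta)=D,\qquad n\ge\frac{w\Delta}{2AC_0}\ge\frac N{6AC_0}.$$

In both cases the upper bound follows if $n\ge n_0$. Otherwise $N\le C$, and any circuit will do because $\|f-h\|_\infty\le2$.

*Lower bound.* Conjugate $Z^{(0)}$ by the layers, starting from the last one. After $t$ layers the observable is supported on at most $\min\{w,2^t\}$ qubits. At most that many gates of the next layer meet this support, and the other gates cancel. Hence $h$ depends on at most $N$ coordinates.

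Put $b_j=B(4N)^{-1/p}$ for $j\le2N$, and extend $b$ to a positive sequence with $\|b\|_{\ell^p}\le B$. On $O_d(b)$ we have $\sum_jb_j|z_j|\le B+1$. Therefore
$$f(y)=c_0\sum_{j\le2N}b_jy_j,\qquad c_0=\frac{\min\{M,1-\eta\}}{B+1},$$
belongs to $\mathcal H_\eta$. Any $h\in\mathcal Q(w,D)$ ignores at least $N$ of the first $2N$ coordinates. Setting all of these to $1$, and then to $-1$, shows that $\|f-h\|_\infty\ge c_0b_1N$. Under $\varrho$ the coordinates are independent with variance $1/2$, so $\|f-h\|_2\ge c_0b_1\sqrt{N/2}$. ∎

**Remark 3.8.** The exponents cannot be improved by letting the constants depend on $f$. Take $b_j=c(j\log^2(j+1))^{-1/p}$ and $f=c_0\sum_jb_jy_j$. For this single function, the same argument gives errors of at least $cN^{-s_q}\log^{-2/p}(2N+1)$ for all $w$ and $D$.

### 3.5 PQC expression of holomorphic maps: weighted encodings

We now also allow the gates $e^{i(\xi\cdot y)X/2}$ with finitely supported real weights $\xi$, as in [9, 10]. Each counts as one gate, so the classical cost of the inner product is not charged. Let $\mathcal R(n)$ be the set of outputs of such circuits with at most $n$ gates and any width.

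The following is the standard energy-decrement argument; compare [8].

**Lemma 3.9.** Let $u$ and $\psi_y$, $y\in Y$, be vectors in a real Hilbert space with squared norms at most $\Sigma$, and let $T>0$. There are at most $T$ points $y^{(i)}\in Y$ and signs $\varepsilon_i$ with
$$\sup_{y\in Y}\Big|\Big\langle u-T^{-1/2}\sum_i\varepsilon_i\psi_{y^{(i)}},\ \psi_y\Big\rangle\Big|\le\Sigma\,T^{-1/2}.$$

*Proof.* Start with the residual $u$. As long as some $y$ violates the bound, subtract $\pm T^{-1/2}\psi_y$, with the sign of the inner product. The squared norm of the residual drops by more than $2\Sigma/T-\Sigma/T=\Sigma/T$. This can happen at most $T$ times. ∎

**Theorem 3.10.**

(a) For all $f\in\mathcal H_\eta$ and $n\ge1$ there is a one-qubit circuit with at most $n$ gates, using weighted encodings, whose output satisfies
$$\|f-h\|_\infty\le Cn^{-1/p+1/2}.$$

(b) For every $s>1/p-1/2$ there is $c_s>0$ such that
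$$\sup_{f\in\mathcal H_\eta}\ \inf_{h\in\mathcal R(n)}\|f-h\|_\infty\ge c_sn^{-s}\qquad(n\ge1).$$

*Proof of (a).* It suffices to reach the stated error with $Cn$ gates for $n\ge2$. Apply Lemma 2.3 to $g=\arcsin f$. Call a pair $(\ell,\nu)$ *large* if $\mu_{\ell,\nu}^p>1/n$, and *small* otherwise.

*Step 1: compressing the small terms.* Fix $\ell$ and $m$, and let $\sum'$ run over the small pairs $(\ell,\nu)$ with $|\nu|=m$. In the $\ell^2$ space indexed by these pairs, let
$$u=\big(t_{\ell,\nu}\,\mu_{\ell,\nu}^{-1/2}\big)_\nu,\qquad\psi_y=\big(\mu_{\ell,\nu}^{1/2}\,y^\nu\big)_\nu .$$
Their squared norms are at most $\sum'\mu_{\ell,\nu}\le n^{-s_\infty}\sigma_{\ell,m}$. Apply Lemma 3.9 with $T=n\sigma_{\ell,m}$ and with $Y$ the set of finitely supported points of $\mathcal U$. By continuity, the resulting bound holds on all of $\mathcal U$:
$$\Big|{\sum}'t_{\ell,\nu}y^\nu-T^{-1/2}\sum_i\varepsilon_i{\sum}'\mu_{\ell,\nu}(y^{(i)})^\nu y^\nu\Big|\le n^{-s_2}\sigma_{\ell,m}^{1/2}. \tag{3.1}$$
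By (2.2), the right-hand sides sum to at most $Cn^{-s_2}$ over all $\ell$ and $m$.

We write the last sum $\sum'$ in (3.1) as the sum over all $|\nu|=m$ minus the sum over the large pairs. The multinomial theorem gives
$$\sum_{|\nu|=m}\mu_{\ell,\nu}(y^{(i)})^\nu y^\nu=\Big(\sum_{|\nu|=m}\mu_{\ell,\nu}\Big)(\xi\cdot y)^m,\qquad\xi_j=\frac{\beta_jy^{(i)}_j}{\|\beta\|_{\ell^1}}\quad(j\notin E).$$
Here $\|\xi\|_{\ell^1}\le1$, and the prefactor is at most $\sigma_{\ell,m}^{1/p}$. Consequently $g$ is uniformly within $Cn^{-s_2}$ of a finite sum of terms of two types.

(I) For each large pair, there is one term $t'\cos(\ell\cdot\theta)y^\nu$ with $|t'|\le(1+\sqrt T)\mu_{\ell,\nu}\le C\sqrt n\,\mu_{\ell,\nu}$.

(II) For each $\ell$ and $m$, there are at most $n\sigma_{\ell,m}$ terms $\alpha\cos(\ell\cdot\theta)(\xi\cdot y)^m$ with $|\alpha|\le n^{-1/2}\sigma_{\ell,m}^{1/p-1/2}\le Cn^{-1/2}4^{-m}$.

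*Step 2: blocks for type (I).* Such a term is a sum of $2^{|\nu|}$ terms $a\cos(k\cdot\theta)$ with $|k|\le|\ell|+|\nu|$ and $|a|\le C\sqrt n\,\mu_{\ell,\nu}$. Put $G_{\ell,\nu}=2^{|\nu|}(1+|\ell|+|\nu|)$, so that $\sum G_{\ell,\nu}\mu_{\ell,\nu}^p\le C$ by (2.3).

If $\mu_{\ell,\nu}\le n^{-3/4}$, then $|a|\le Cn^{-1/4}$. By Lemma 2.8(ii), these blocks have total length at most $C\sum_{\text{large}}G_{\ell,\nu}\le Cn$. By Lemma 2.8(i), the other blocks have total length at most
$$C\sum_{\mu_{\ell,\nu}>n^{-3/4}}G_{\ell,\nu}\big(\sqrt n\,\mu_{\ell,\nu}+\log n\big)\le C\big(\sqrt n+n^{3p/4}\log n\big)\le Cn .$$

*Step 3: blocks for type (II).* If $m=0$, the term is already a single cosine. If $m\ge1$, write $(\xi\cdot y)^m=n^{1/4}x^m$ with $x=n^{-1/(4m)}\xi\cdot y$, and apply Lemma 3.4 with $J=\lceil4+4/p\rceil$. The error is at most $|\alpha|n^{1/4}2^mn^{-J/4}\le Cn^{-1-1/p}$ per term, and there are at most $Cn$ terms.

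Each term becomes a sum of at most $2(Jm+1)$ cosines with phases $\ell\cdot\theta\pm(rx+\phi_r)$ and amplitudes at most $Cn^{-1/4}$. Using one weighted gate, each phase needs at most $4(1+|\ell|)$ gates. By Lemma 2.8(ii) and (2.2), the blocks have total length at most
$$Cn\sum_{\ell,m}(1+m)(1+|\ell|)\,\sigma_{\ell,m}\le Cn .$$

Concatenate all blocks and apply Lemma 3.1 with $v=1$ and $\phi_0=-\pi/2$. The blocks contribute an error of at most $Cn^{-1/p}$. The output is therefore within $Cn^{-s_2}$ of $\sin g=f$. ∎

*Proof of (b).* Fix an integer $r\ge3$ with $s_2r/(r-2)\le s$. Constants may now depend on $r$. For large $m$, label the first $rm$ coordinates $y_{a,j}$, where $a\le r$ and $j\le m$. Let $b$ equal $b_*=B(2rm)^{-1/p}$ on these coordinates, and extend it with $\|b\|_{\ell^p}\le B$. For a sign array $\varepsilon$ put
$$f_\varepsilon(y)=\frac{\min\{M,1-\eta\}}{(B+1)^r}\,b_*^r\sum_{j_1,\dots,j_r\le m}\varepsilon_{j_1\dots j_r}\,y_{1,j_1}\cdots y_{r,j_r}.$$
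The bound $\sum_jb_j|z_j|\le B+1$ on $O_d(b)$ shows that $f_\varepsilon\in\mathcal H_\eta$.

Restrict all functions to $\{-1,1\}^{rm}$, with the other coordinates equal to zero. By the Gilbert–Varshamov bound there are at least $\exp(m^r/8)$ sign arrays that differ pairwise in at least $m^r/4$ entries. The monomials are orthonormal on the discrete cube. Hence the corresponding functions are pairwise at uniform distance at least $5\delta$, where $\delta=cm^{-rs_2}$.

Let $n=m^{r-2}$. A circuit with $n$ gates involves at most $2n+1$ qubits, so there are at most $\exp(Cn\log m)$ choices of gate types and positions. On the discrete cube a weighted gate depends on only $rm$ weights, and only on their values modulo $4\pi$. Discretize the weights and the fixed gates so that each gate changes by at most $\delta/(2n)$. This gives a $\delta$-net for the restricted outputs whose cardinality is at most
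$$\exp(Cnm\log m)=\exp(Cm^{r-1}\log m).$$

For large $m$ this is less than $\exp(m^r/8)$. If every $f_\varepsilon$ were within $\delta$ of an output, two of the separated functions would be within $4\delta$ of each other, which is impossible. So the worst-case error is at least $\delta=cn^{-s_2r/(r-2)}$ for these $n$. Monotonicity in $n$ gives the claim for all $n$. ∎

### 3.6 Necessity of the margin

The form
$$F(x)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4$$
is nonnegative but is not a sum of squares of real polynomials [24]. The next proposition adapts the quartic obstruction of [25, Thm. 10.10] to circuits.

**Proposition 3.11.** Let $f=1-F(y_1,\dots,y_4)/8$, so that $0\le f\le1$ on $\mathcal U$. Consider a circuit of any width, made of fixed gates and at most $L\ge1$ gates $e^{i\theta_jG}$ with $G$ Hermitian and $\|G\|\le1$. Its output satisfies $\|f-h\|_\infty\ge cL^{-4}$ for an absolute constant $c>0$.

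*Proof.* Otherwise there is a sequence of circuits with errors at most $\delta$, where $\delta>0$ and $\delta L^4\to0$. Set $y_j=0$ for $j>4$ and $\theta_j=\pi/2-x_j$ for $j\le4$. Let $u(x)$ be four times the component of the final state in which the measured qubit equals $1$. Then $\|u\|^2=8(1-h)$, so
$$\big|\,\|u(x)\|^2-F(\sin x_1,\dots,\sin x_4)\big|\le8\delta\qquad\text{on }[-\pi/2,\pi/2]^4. \tag{3.2}$$
On $\mathbb R^4$, the function $u$ is an exponential sum with frequencies in $[-L,L]^4$, and $\|u\|\le4$. Once $\delta\le L^{-4}$, it follows that $\|u(x)\|\le C(|x|^2+L^{-2})$ on $\mathbb R^4$.

Fix a Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]^4$. Differentiating $u=u*L^4\psi(L\,\cdot)$ shows that the third derivatives of $u$ are bounded by $CL$ on $[-1/L,1/L]^4$.

Let $u_2$ be the quadratic Taylor polynomial of $u$ at zero, and put $t=(\delta^{1/4}/L)^{1/2}$. Then $Lt\to0$ and $\delta t^{-4}\to0$. Uniformly on $[-1,1]^4$ we have $t^{-2}\|u(tx)-u_2(tx)\|\le CLt\to0$. Together with (3.2), this gives $t^{-4}\|u_2(tx)\|^2\to F(x)$ uniformly there.

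These polynomials are sums of squares of real polynomials of degree at most two. Their positive semidefinite Gram matrices are bounded, because their integrals over the cube are bounded. A convergent subsequence represents $F$ as a sum of squares, a contradiction. ∎

For every $p$ and $B$, this $f$ lies in $\mathcal H(p,B,M)$ for a suitable $M$. Only $N(w,D)$ gates influence the output, so Theorem 3.7 fails for $\eta=0$ when $p<1/5$. The proposition also covers multiply controlled gates $W(y_j)$. Width and depth $O(n)$ allow only $L=O(n^2)$, so for $p<1/9$ Theorem 3.6 of [1] must be read with the scaling made in its proof.

Under that scaling, namely $\sum_{k\in\Lambda_n}|a_k|\le1$, logarithmic depth needs no margin. Lemmas 2.4, 3.1 and 3.2 then give $f_{\Lambda_n}\in\mathcal Q(Cn,\log_2n+C)$ exactly.

## 4 Conclusions and Extensions

For countably-parametric holomorphic maps with $0<p<1$, the worst-case PQC error in $L^2$ and $L^\infty$ is determined up to constants by $N(w,D)$. Width and depth can be exchanged at a constant factor in the number of gates, from a single qubit to logarithmic depth. Weighted encodings raise the optimal uniform exponent by one half. As in [1], these results concern exact expectation values and do not count the measurements needed to estimate them.

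For $p=1$ one can choose $E$ in Lemma 2.3 so that $\|\beta\|_{\ell^1}\le1/16$, and (2.2) then follows from the multinomial theorem. The proof of Proposition 3.5 is unchanged. One qubit therefore attains the $L^2$ rate $n^{-1/2}$, with a constant depending on $b$.

Two questions remain open. Theorem 3.10 identifies the optimal exponent but does not exclude a subpolynomial improvement. The optimal rate for targets that attain the values $\pm1$ is also not determined here; Proposition 3.11 shows only that, with fixed encodings, its uniform exponent is at most four.
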